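# Online Recovery of Low-Rank Parameter Matrices under Feedback: The Trade-off between Excitation and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares followed by singular value shrinkage recovers a low-rank parameter matrix under feedback, but the known excitation condition makes no use of the rank. This paper asks how much excitation a low rank can save. A $d\times n$ matrix of rank $r$ is observed through arbitrary adapted linear measurements in Gaussian noise. In open loop, a smallest information eigenvalue $\lambda_{\min}$ of order $r(d+n)$ suffices. Under feedback, three results are proved. (i) A new online algorithm with cost $(dn)^{O(\ell)}$ per step needs only $\lambda_{\min}\gtrsim(r^2dn/\ell)\log\lambda_{\max}$, over an explicit range of horizons and with no isometry condition. (ii) For large $\lambda_{\max}$, an estimator that succeeds with $\lambda_{\min}\asymp M\log\lambda_{\max}$ also detects a low-rank solution of $M$ random homogeneous equations. The low-degree threshold of that problem matches (i) up to a constant. If the problem is hard as predicted, then at polynomially growing rank no polynomial-time estimator improves on least squares by more than a constant factor. (iii) Unconditionally, every estimator that post-processes least squares needs $\lambda_{\min}\gtrsim dn\log\lambda_{\max}$, even at rank one.

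## I. Introduction

Low-rank models are attractive in high dimensions because a $d\times n$ matrix of rank $r$ has about $r(d+n)$ free parameters rather than $dn$. One expects to identify it from correspondingly less information. This work studies whether that saving survives when the measurements are generated by feedback and the estimate has to be computed.

In signal processing and statistics, the saving is realized by nuclear norm methods under restricted isometry or restricted strong convexity [2]–[4]. The guarantees deteriorate polynomially with the condition number of the design. For a nonsingular design independent of the noise, this defect is easily removed: one computes the least squares (LS) estimate and truncates its singular value decomposition (SVD).

In systems and control, the regressors depend on past noise and may be very badly conditioned. Lai and Wei [6] proved that LS is consistent when $\log\lambda_{\max}=o(\lambda_{\min})$. Fu, Zhou, Hu and Zhao [1] combined recursive LS with singular value shrinkage and obtained consistent estimates of a matrix and its rank under the same condition. Their error bound is inherited from LS and shows no benefit from the rank. Exhaustive search does benefit [8], [9], at exponential cost. The lower bounds for adaptive regressors in [10], [11] are statistical and do not concern running time.

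In computational complexity, the relevant question is MinRank: find a low-rank solution of linear equations. Multiplying the equations by monomials and linearizing [12] leads to algorithms for random or generic systems [13]–[15]. In particular, Hsieh and Kothari [13] refute about $n^2/\ell$ random quadratic equations in time $n^{O(\ell)}$ and give a matching low-degree bound. Noisy random MinRank is a negatively spiked Wishart model [16]. Such models were used in [17], [18] to give evidence of hardness for sparse regression with fewer samples than unknowns. There $\lambda_{\min}=0$, and by the observation above, no open-loop construction can make low-rank recovery hard once $\lambda_{\min}\gg r(d+n)$.

This leaves two questions which, to our knowledge, are open. Can an efficient algorithm exploit the rank under an excitation condition of Lai–Wei type? Can feedback itself make the problem computationally hard? We establish the following results:

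- (i) A recursive algorithm on polynomials of degree at most $\ell$ replaces the dimension $dn$ in the LS error bound by $r^2dn/\ell$, for every feedback law, up to a term depending on the horizon (Theorem 1).
- (ii) Closed-loop data with $\lambda_{\min}\asymp M\log\lambda_{\max}$ can be manufactured from $M$ MinRank equations without knowing the parameter (Theorem 2). Improving (i) by a large constant factor would therefore break the low-degree threshold of MinRank (Theorem 4).
- (iii) The two-stage architecture of [1] cannot save more than a constant factor in excitation for general measurements (Theorem 3).

All four theorems are unconditional. Only Corollary 1, on arbitrary polynomial-time estimators, uses a hardness assumption.

Section II gives the model and the algorithm, and Section III states the results. Section IV works out two examples and Section V concludes. Proofs are in the appendix.

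**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. The standard normal distribution function is $\Psi$, and $\mathrm{KL}$ is relative entropy. Logarithms are natural. Unless stated otherwise, $c,C>0$ are absolute constants whose values may change. Throughout, $d\ge n\ge r\ge1$ and $p=dn\ge10$. Matrices are identified with vectors in $\mathbb R^p$, and $\mathcal X$ is the set of $d\times n$ matrices of rank at most $r$.

## II. Problem Formulation and Online Algorithm for Low-Rank Recovery under Feedback

Consider the stochastic system
$$y_{k+1}=\langle\Phi_k,\Theta\rangle+\varepsilon_{k+1},\qquad k\ge1,\tag{1}$$
where $\Theta\in\mathcal X$ is unknown and the observed matrix $\Phi_k\in\mathbb R^{d\times n}$ may depend on the past. Put $\theta=\mathrm{vec}\,\Theta$, $\varphi_k=\mathrm{vec}\,\Phi_k$ and $R_N=\sum_{k\le N}\varphi_k\varphi_k^\top$. The extreme eigenvalues of $R_N$ are $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$.

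**Remark 1.** Model (1) covers matrix sensing, matrix completion and Kronecker-structured impulse responses [5]. The multivariate system of [1] is the case where the $n$ matrices $\phi e_1^\top,\dots,\phi e_n^\top$ are presented for each regressor $\phi$. Our upper bounds apply to all these cases. Our lower bounds use general matrices $\Phi_k$ and are not claimed for these special cases.

Fix a degree $1\le\ell\le rn$ and set
$$D_\ell=\frac{r^2dn}{\ell}.$$
This equals $dn$ at $\ell=r^2$ and $rd$ at $\ell=rn$.

Let $\mathcal P_i$ be the space of functions on $\mathcal X$ given by polynomials of degree at most $i$ in the entries, and let $H_i=\dim\mathcal P_i$. Choose $j\in\{1,\dots,\ell\}$ minimizing $H_j/H_{j-1}$, and put $H=H_j$, $m=H_{j-1}$. After substituting $X=UV^\top$ with $U\in\mathbb R^{d\times r}$ and $V\in\mathbb R^{n\times r}$, an element of $\mathcal P_\ell$ has degree at most $\ell$ in each factor. Since $H_0=1$,
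$$\frac Hm\le H_\ell^{1/\ell}\le\left[\binom{dr+\ell}{\ell}\binom{nr+\ell}{\ell}\right]^{1/\ell}\le\frac{4e^2D_\ell}{\ell}.\tag{2}$$

Give $\mathcal P_j$ the inner product $\mathbb E[f(UV^\top)g(UV^\top)]$, where $U,V$ have independent standard normal entries. Let $w=(w_1,\dots,w_H)^\top$ be an orthonormal basis whose first $m$ elements span $\mathcal P_{j-1}$, and put $J=[I_m\ \ 0]$. There is a unique $K_k\in\mathbb R^{m\times H}$, linear in $\Phi_k$, such that
$$K_kw(X)=\langle\Phi_k,X\rangle Jw(X),\qquad X\in\mathcal X.\tag{3}$$
One observation thus supplies $m$ approximate linear equations $(K_k-y_{k+1}J)w(\Theta)\approx0$ in $H$ unknowns. The algorithm accumulates these equations with weights taken from its current information matrix. It uses them to denoise the output, and only then applies LS.

> **Algorithm 1: Lifted recursive least squares**
>
> **Initials:** $z\in(0,1/4]$, $A_1=I_H$, $P_1=I_p$, $\theta_1=0$.
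>
> **for** $k=1,2,\dots$ **do**
>
> **Step 1: Prediction and denoising.** Put $W_k=(JA_k^{-1}J^\top)^{-1}$ and
> $$A_{k+1}(y)=A_k+z(K_k-yJ)^\top W_k(K_k-yJ)-zJ^\top W_kJ.$$
> Let $q_k$ be the probability density proportional to $[\det A_{k+1}(y)]^{-1/(2zm)}$. On observing $y_{k+1}$, set
> $$A_{k+1}=A_{k+1}(y_{k+1}),\qquad\tilde y_{k+1}=y_{k+1}-\Psi^{-1}\Big(\int_{-\infty}^{y_{k+1}}q_k(y)\,dy\Big).$$
>
> **Step 2: Recursive LS and SVD.**
> $$P_{k+1}=(P_k^{-1}+\varphi_k\varphi_k^\top)^{-1},\qquad\theta_{k+1}=\theta_k+P_{k+1}\varphi_k(\tilde y_{k+1}-\varphi_k^\top\theta_k).$$
> Let $X_{k+1}$ be a best rank-$r$ approximation of the matrix $\theta_{k+1}$.
>
> **end for**

Let $B_k$ be the lower right block of $A_k$, of order $H-m$. Then $W_k$ is its Schur complement.

**Lemma 1.** For any data, $A_k$ is positive definite, $q_k$ is well defined, and
$$-\log q_k(y_{k+1})\le\frac12\log(2\pi e)+2z+\frac1{2zm}\log\frac{\det W_{k+1}}{\det W_k}+\frac1{2m}\log\frac{\det B_{k+1}}{\det B_k}.\tag{4}$$

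*Proof.* See Appendix B. ∎

**Remark 2.** We have $H\le(p+1)^\ell$, and the basis is obtained from Gaussian moments by Gram–Schmidt. The initialization and each step cost $p^{O(\ell)}$ arithmetic operations. A step also needs two one-dimensional integrals and one normal quantile. No past observation is stored.

## III. Theoretical Properties and Limits

The following assumptions are in force throughout.

**Assumption 1.** For some filtration $\{\mathcal F_k\}$, $\Phi_k$ is $\mathcal F_k$-measurable, and $\varepsilon_{k+1}\sim\mathcal N(0,1)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

**Assumption 2.** $\Theta\in\mathcal X$ and $\|\Theta\|\le1$.

As in [1], [6], the mechanism producing the regressors is unknown to the estimator and may depend on the plant.

**Definition 1.** A possibly randomized estimator $X$ based on $\{\Phi_k,y_{k+1}\}_{k\le N}$ is *$(N,\lambda,\Lambda)$-reliable* if, for every system satisfying Assumptions 1 and 2,
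$$\mathbb P\{\|X-\Theta\|>1/2,\ \lambda_{\min}(N)\ge\lambda,\ \lambda_{\max}(N)\le\Lambda\}\le0.1.$$

Reliability is preserved when $\lambda$ increases or $\Lambda$ decreases. It also passes to smaller $N$, by appending zero regressors and pure-noise outputs. The following benchmarks are essentially known [7]–[9].

**Proposition 1.** Let $\Lambda\ge1$.

1. If only regressors independent of the noise are allowed, truncated LS is reliable for $\lambda\ge Crd$.
2. Under feedback, recursive LS is reliable for $\lambda\ge Cp\log(p\Lambda)$.
3. Under feedback and with unlimited computation, some estimator is reliable for $\lambda\ge Crd\log(p\Lambda)$.

*Proof.* See Appendix C. ∎

### A. Error Bound of the Online Algorithm

The determinants in (4) telescope, so it is enough to control the final matrix.

**Lemma 2.** If $\Lambda\ge1$ and $\lambda_{\max}(N)\le\Lambda$ a.s., then $\mathbb E\,\mathrm{tr}A_{N+1}\le(p\Lambda)^{C\ell}$.

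**Theorem 1.** For every $N\ge1$ and $\Lambda\ge1$, Algorithm 1 satisfies
$$\mathbb E\Big[(1+\lambda_{\min}(N))\|X_{N+1}-\Theta\|^2\,\mathbb I\{\lambda_{\max}(N)\le\Lambda\}\Big]\le C\Big[\Big(D_\ell+\frac\ell z\Big)\log(p\Lambda)+zN\Big].\tag{5}$$
In particular, with $z=\ell/(4D_\ell)$ it is $(N,\lambda,\Lambda)$-reliable whenever
$$\lambda\ge CD_\ell\log(p\Lambda),\qquad N\le\frac{D_\ell^2}{\ell}\log(p\Lambda).$$

*Proof.* Lemmas 1 and 2 bound the cumulative entropy loss of the forecasts $q_k$. A transport inequality turns this into a bound on the denoising error. See Appendix C for both Lemma 2 and the theorem. ∎

**Remark 3.** Converting an online predictor into an estimator is an idea of [8], and the transport inequality is proved by Talagrand's argument [19]. The new ingredient is the recursion for $A_k$ together with (4). It makes linearization work for noisy, adapted and arbitrarily conditioned equations. Only an upper bound $r$ on the rank is needed. If the nonzero singular values of $\Theta$ are at least $\sigma$ and the error is below $\sigma/2$, counting the singular values of $X_{N+1}$ above $\sigma/2$ gives the true rank.

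### B. Reduction from Random MinRank

**Definition 2.** In $\mathrm{MinRank}(M,\delta)$, $0<\delta\le1$, one observes independent $b_1,\dots,b_M\in\mathbb R^p$ and tests
$$\mathcal H_0:\ b_i\sim\mathcal N(0,I_p)\qquad\text{against}\qquad\mathcal H_1:\ b_i\sim\mathcal N\big(0,I_p-(1-\delta^2)\theta\theta^\top\big),$$
where $\theta\in\mathcal X$ is an unknown unit vector. A test *solves* the problem if it rejects $\mathcal H_0$ with probability at most $0.01$ under $\mathcal H_0$, and at least $0.85$ under $\mathcal H_1$ for every such $\theta$.

Under $\mathcal H_1$, the $b_i$ are random homogeneous equations satisfied by $\theta$ up to an error of size $\delta$. We turn them into closed-loop data. Take integers $M\ge1$, $T\ge2$ with $N_*=MT\ge32p$, and take $\alpha\in(0,1/2]$. Put $\rho=1-\alpha$, $v=\alpha/\rho$ and
$$\delta=\frac{4^{-\alpha T}}{100\sqrt{N_*p}},\qquad\lambda_*=\frac{\alpha^2N_*}{32},\qquad\Lambda_*=\frac{100N_*p}{\delta^2}=10^6(N_*p)^216^{\alpha T}.\tag{6}$$
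Given $h\in\mathbb R^p$, draw independent $y_{i,t}\sim\mathcal N(0,1/\rho)$ and $g_{i,t}\sim\mathcal N(0,I_p)$. For each $i\le M$, run the recursion
$$a_{i,T+1}=\frac{\sqrt v}{\delta}\,b_i,\qquad a_{i,t}=\rho a_{i,t+1}+\alpha(g_{i,t}+y_{i,t}h),\quad t=T,\dots,1\tag{7}$$
backward in time. Then present the data forward in time:
$$(\varphi_k,y_{k+1})=(a_{i,t},y_{i,t}),\qquad k=(i-1)T+t.\tag{8}$$

**Lemma 3.** Let $\theta$ be any unit vector, let the $b_i$ follow $\mathcal H_1$, and suppose $\langle h,\theta\rangle=1$ and $\|h\|^2\le p$. Then:

1. The law of (8) is within total variation distance $0.01$ of that of a system (1) with parameter $\theta$ satisfying Assumption 1. Its regressors are produced by linear feedback with Gaussian dither.
2. With probability at least $0.98$, the data (8) satisfy $\lambda_{\min}(N_*)\ge\lambda_*$ and $\lambda_{\max}(N_*)\le\Lambda_*$.

*Proof.* See Appendix D. ∎

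**Remark 4.** The outputs in (8) are drawn without reference to $\theta$, and the regressors are fitted to them afterwards. Normally this would make the noise correlated with the current regressor. Here the correlation is hidden by the large vector $b_i/\delta$, and it appears only in later regressors, where feedback is allowed to produce it. With $\alpha=1/2$, each equation can be used again at the price of a constant factor in $\lambda_{\max}$. This explains the product $M\log\lambda_{\max}$.

**Theorem 2.** Any $(N_*,\lambda_*,\Lambda_*)$-reliable estimator yields a test solving $\mathrm{MinRank}(M+\lceil40\log N_*\rceil,\delta)$. The test makes at most $2N_*^2$ calls to the estimator and uses polynomially many further operations in $N_*$.

*Proof.* A suitable $h$ is found by trying a short list. See Appendix E. ∎

### C. Excitation Thresholds

Call an estimator *two-stage* if it is a possibly randomized function of the eigenvalues of $R_N$ and of the LS estimate $(R_N+\mu^{-1}I)^{-1}\sum_k\varphi_ky_{k+1}$, for some fixed $\mu>0$. The algorithm of [1], applied to (1), is of this type.

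**Theorem 3.** Let $p$ be sufficiently large, $\Lambda\ge p^8$ and $N\ge p\log\Lambda$.

1. No two-stage estimator is $(N,\lambda,\Lambda)$-reliable for $\lambda\le10^{-4}p\log\Lambda$, even if $r=1$.
2. If also $\log\Lambda\ge1000n/r$, no estimator at all is $(N,\lambda,\Lambda)$-reliable for $\lambda\le10^{-4}rd\log\Lambda$.

*Proof.* Lemma 3 is combined with rotation invariance. See Appendix F. ∎

Both bounds match Proposition 1 up to constants. For the range between them we use the low-degree calculation of [16], with the prior $\Theta=UV^\top/\sqrt r$. Here $U,V$ are independent and uniform among matrices with $r$ orthonormal columns.

**Lemma 4.** Suppose $\zeta=9(M+2\ell)(r^2+2\ell)/(r^2p)<1$. Under this prior, for every $\delta$ and every polynomial $f(b_1,\dots,b_M)$ of degree at most $2\ell$,
$$(\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f)^2\le\frac{\zeta}{1-\zeta}\,\mathrm{Var}_{\mathcal H_0}f.$$

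**Theorem 4.** Let $p$ be sufficiently large, $r^2\le\ell\le rn/100$, and
$$\max\{8\log p,\ C\ell/r^2\}\le\log\Lambda\le p,\qquad D_\ell\log\Lambda\le N\le\frac{D_\ell^2}{\ell}\log\Lambda.$$

1. If $\lambda\ge CD_\ell\log\Lambda$, Algorithm 1 with degree $\ell$ and $z=\ell/(4D_\ell)$ is $(N,\lambda,\Lambda)$-reliable.
2. If $\lambda\le cD_\ell\log\Lambda$, any $(N,\lambda,\Lambda)$-reliable estimator solves, with at most $2N^2$ calls, a MinRank problem with at most $D_\ell/1000$ equations. In that problem no polynomial of degree at most $2\ell$ separates the two means by more than one fifth of its null standard deviation.

*Proof.* See Appendix G for both Lemma 4 and the theorem. ∎

To pass to all polynomial-time estimators, a hardness assumption is needed.

**Assumption 3.** There is $c_0\in(0,1)$ with the following property. Fix $\epsilon,a>0$ and consider any sequence of problems with $p\to\infty$ and $\delta\ge p^{-a}$. Suppose that either (a) $M\le p^{1-\epsilon}$, or (b) $r\ge p^\epsilon$ and $M\le c_0p$. Then no randomized polynomial-time test solves $\mathrm{MinRank}(M,\delta)$ for all large $p$.

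**Remark 5.** In both cases, Lemma 4 rules out polynomials of degree $p^{\Omega(1)}$, provided $c_0$ is small. Case (a) at rank one is the bilinear analogue of the threshold in [13]. This is evidence rather than proof: general forms of the low-degree conjecture have counterexamples [20], [21], so hardness is assumed only for this particular problem.

**Corollary 1.** Let Assumption 3 hold, fix $\epsilon\in(0,1)$, and let $p\to\infty$.

1. Suppose $r\ge p^\epsilon$, $p^8\le\Lambda\le p^{O(1)}$ and $p\log\Lambda\le N\le p^{O(1)}$. Then no polynomial-time estimator is $(N,\lambda,\Lambda)$-reliable for $\lambda\le c\,c_0\,p\log\Lambda$. Thus LS, which ignores the rank, is optimal up to a constant.
2. For any rank, including $r=1$, no polynomial-time estimator is $(33p,\,p^{1-\epsilon},\,p^5)$-reliable.

*Proof.* See Appendix G. ∎

## IV. Examples

No numerical experiments are reported. Instead we evaluate the bounds for $d=n$, $\Lambda=n^{16}$ and $N=\lceil n^2\log\Lambda\rceil$. Table I gives the order of the excitation $\lambda$ needed for reliability.

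**Table I**

| Regressors and estimator | Example 1: $r=1$ | Example 2: $r=\lceil\sqrt n\rceil$ |
|---|---|---|
| Open loop, truncated LS | $O(n)$ | $O(n^{3/2})$ |
| Feedback, unlimited computation | $O(n\log n)$ | $O(n^{3/2}\log n)$ |
| Feedback, best two-stage estimator | $\asymp n^2\log n$ | $\asymp n^2\log n$ |
| Feedback, polynomial time (Assumption 3) | $n^{2-o(1)}$ | $\asymp n^2\log n$ |

*Example 1)* Algorithm 1 needs $O(n^2\log n/\ell)$ for every $\ell\le n^{2/3}$. It therefore beats all two-stage estimators by any prescribed constant factor in polynomial time, and by a factor of order $n^\epsilon$ in time $\exp(O(n^\epsilon\log n))$ for $\epsilon\le2/3$. This comparison is unconditional.

*Example 2)* The rank saves a factor of order $\sqrt n$ in open loop, and also under feedback if computation is free. Under Assumption 3, feedback removes this entire saving for polynomial-time estimators.

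## V. Conclusions

Under feedback, degree $\ell$ buys the effective dimension $r^2dn/\ell$ in the Lai–Wei condition. In the range of Theorem 4, doing substantially better would break the degree-$2\ell$ barrier for random MinRank.

Three limitations remain. Algorithm 1 uses Gaussian noise of known variance. Its bound contains the horizon term $zN$, which we have not been able to remove. Finally, the two sides are matched up to constants only when $\log\Lambda\gtrsim\ell/r^2$.

## Appendix

### A. Preliminary Results

We use four standard facts.

- **(F1)** [22] The smallest singular value of an $N\times p$ standard Gaussian matrix, $N\ge p$, is at least $\sqrt N-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.
- **(F2)** The probabilities $\mathbb P\{\chi_k^2\le xk\}$ for $x<1$ and $\mathbb P\{\chi^2_k\ge xk\}$ for $x>1$ are at most $\exp(-k(x-1-\log x)/2)$.
- **(F3)** (Chebyshev) A real polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, is bounded by $(2|t|)^k$ for $|t|\ge1$.
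- **(F4)** (Mehler) The orthonormal Hermite polynomials $\mathsf h_\kappa$ on $\mathbb R^s$ satisfy $\sum_\kappa t^{|\kappa|}\mathsf h_\kappa(x)^2=(1-t^2)^{-s/2}\exp(t\|x\|^2/(1+t))$ for $0<t<1$.

**Lemma A1.** Let $q$ be a continuous density with $q(y)\ge e^{-a(1+y^2)}$ for some $a>0$. Put $\tau(y)=\Psi^{-1}(\int_{-\infty}^yq)$. If $y\sim\mathcal N(\mu,1)$, then
$$\mathbb E(y-\tau(y)-\mu)^2\le2\,\mathrm{KL}(\mathcal N(\mu,1)\,\|\,q).$$

*Proof.* Write $\varepsilon=y-\mu$. The lower bound on $q$ gives $|\tau(y)|=O(1+|y|)$. Since $\tau'>0$, integration by parts gives $\mathbb E\tau'(y)=\mathbb E[\varepsilon\tau(y)]$. Using $q=\Psi'(\tau)\tau'$ and $-\log\tau'\ge1-\tau'$,
$$\mathrm{KL}=\mathbb E\Big[\frac{\tau^2-\varepsilon^2}2-\log\tau'\Big]\ge\mathbb E\Big[\frac{\tau^2+1}2-\varepsilon\tau\Big]=\frac12\mathbb E(\varepsilon-\tau)^2.\qquad∎$$

**Lemma A2.** Let $K,S\in\mathbb R^{m\times m}$ with $S$ positive definite, let $0<z\le1/4$, and put
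$$G(y)=(1-z)I+z(K-yI)^\top S^{-1}(K-yI).$$
Then
$$\int_{\mathbb R}[\det G(y)]^{-1/(2zm)}dy\le\sqrt{2\pi e}\;e^{2z}(\det S)^{1/(2m)}.$$

*Proof.* Take a complex Schur decomposition $K=Z\Delta Z^*$ and a QR decomposition $S^{-1/2}Z=Z'\Gamma$. Here $\Delta,\Gamma$ are upper triangular, and the diagonal entries $\gamma_i>0$ of $\Gamma$ have product $(\det S)^{-1/2}$. Then $Z^*G(y)Z=(1-z)I+zE^*E$, where $E=\Gamma(\Delta-yI)$ is triangular.

By Cauchy–Binet, the determinant is the sum of $(1-z)^{m-i}z^i|\det E'|^2$ over all square submatrices $E'$ of $E$, where $i$ is the order of $E'$. Keeping only the principal submatrices gives
$$\det G(y)\ge\prod_{i=1}^m\big(1-z+z\gamma_i^2(y-\mathrm{Re}\,\Delta_{ii})^2\big).$$
By Hölder's inequality with $m$ equal exponents, the integral is at most $\prod_i(c_z/\gamma_i)^{1/m}=c_z(\det S)^{1/(2m)}$. With $\nu=1/z-1$,
$$c_z=\int(1-z+zy^2)^{-1/(2z)}dy=(1-z)^{-1/(2z)}\sqrt{\nu\pi}\,\frac{\Gamma(\nu/2)}{\Gamma((\nu+1)/2)},$$
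where $\Gamma(\cdot)$ now denotes the gamma function. By log-convexity, the last ratio is at most $\sqrt{2/(\nu-1)}$. Hence
$$\log c_z\le\frac1{2(1-z)}+\frac12\log(2\pi)+\frac{z}{2(1-2z)}\le\frac12\log(2\pi e)+2z.\qquad∎$$

### B. Proof of Lemma 1

Suppose $A_k$ is positive definite and drop the index $k$. Write
$$A=Q^\top Q,\qquad Q=\begin{bmatrix}W^{1/2}&0\\B^{-1/2}A_{21}&B^{1/2}\end{bmatrix}.$$
Then $W^{1/2}J=JQ$, so $J^\top WJ\preceq A$. It follows that $A_{k+1}(y)\succeq(1-z)A$ is positive definite.

Partition $W^{1/2}KQ^{-1}=[K^{(1)}\ K^{(2)}]$ with $K^{(1)}$ square. We have
$$Q^{-\top}A_{k+1}(y)Q^{-1}=I-zJ^\top J+z\,[K^{(1)}-yI\ \ K^{(2)}]^\top[K^{(1)}-yI\ \ K^{(2)}].$$
Put $S=I+zK^{(2)}K^{(2)\top}$. The lower right block of this matrix has determinant $\det S$. By the matrix inversion lemma, its Schur complement is
$$G(y)=(1-z)I+z(K^{(1)}-yI)^\top S^{-1}(K^{(1)}-yI).$$
Since $Q$ is block lower triangular,
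$$\det B_{k+1}=\det B_k\det S,\qquad\det W_{k+1}=\det W_k\det G(y_{k+1}).$$
Moreover, $q_k$ is proportional to $[\det G(y)]^{-1/(2zm)}$. Lemma A2 bounds its normalizing constant, which gives (4). ∎

### C. Proofs of Lemma 2, Theorem 1 and Proposition 1

*Proof of Lemma 2.* For $X\in\mathcal X$, put $F_k(X)=w(X)^\top A_kw(X)$. By (3),
$$F_{k+1}(X)=F_k(X)+z\big[(y_{k+1}-\langle\Phi_k,X\rangle)^2-1\big]\,w(X)^\top J^\top W_kJw(X).$$
The last quadratic form is $\mathcal F_k$-measurable and lies in $[0,F_k(X)]$. Therefore
$$F_{k+1}(X)\exp\Big(-z\sum_{i\le k}\langle\Phi_i,X-\Theta\rangle^2\Big)$$
is a nonnegative supermartingale. Consequently,
$$\mathbb EF_{N+1}(X)\le2\|w(X)\|^2\qquad\text{if }\|X-\Theta\|^2\le1/\Lambda.\tag{9}$$

It remains to recover $\mathrm{tr}A_{N+1}$ from values near $\Theta$. Write $x=(U,V)\in\mathbb R^s$, where $s=r(d+n)\le2p$, and put $\bar w(x)=w(UV^\top)$. The SVD gives a factorization $x_0=(U_0,V_0)$ of $\Theta$ with both operator norms at most $1$. Let $\mathcal B$ be the ball of radius $\eta=1/(3\sqrt\Lambda)$ about $x_0$. On $\mathcal B$,
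$$\|UV^\top-\Theta\|\le3\eta=\Lambda^{-1/2},\qquad\|x\|^2\le s.$$

The entries of $\bar w$ are orthonormal polynomials of degree at most $2\ell$ for the standard Gaussian measure. Bessel's inequality and (F4) with $t=1/s$ give
$$\|\bar w(x)\|^2\le\sum_{|\kappa|\le2\ell}\mathsf h_\kappa(x)^2\le4s^{2\ell},\qquad x\in\mathcal B.\tag{10}$$

For a unit vector $u\in\mathbb R^H$, put $f=u^\top\bar w$. Applying (F3) on lines through $x_0$ gives
$$|f(x)|\le(1+2\|x-x_0\|/\eta)^{2\ell}\max_{\mathcal B}|f|.$$
Square this and integrate against the Gaussian measure. Since $\mathbb Ef^2=1$, $\mathbb E\|x\|^{4\ell}\le(s+4\ell)^{2\ell}$ and $\ell\le p$, we obtain
$$1\le(Cp\Lambda)^{2\ell}\max_{\mathcal B}f^2.$$

Choose $x_1,\dots,x_H\in\mathcal B$ maximizing $|\det[\bar w(x_1),\dots,\bar w(x_H)]|$. The maximum is positive because the entries of $\bar w$ are linearly independent on $\mathcal B$. By Cramer's rule, every $\bar w(x)$ with $x\in\mathcal B$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $\max_{\mathcal B}f^2\le H\sum_if(x_i)^2$. As $u$ was arbitrary,
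$$I_H\preceq H(Cp\Lambda)^{2\ell}\sum_{i=1}^H\bar w(x_i)\bar w(x_i)^\top.$$
The points $x_i$ are deterministic. Taking the trace against $A_{N+1}$ and using (9) and (10),
$$\mathbb E\,\mathrm{tr}A_{N+1}\le8H^2(Cp\Lambda)^{2\ell}s^{2\ell}\le(p\Lambda)^{C\ell}.\qquad∎$$

*Proof of Theorem 1.* Replace $\Phi_k$ by $\Phi_k\mathbb I\{\lambda_{\max}(k)\le\Lambda\}$ in (1). This preserves Assumption 1 and does not change the data on the event in (5). We may thus assume $\lambda_{\max}(N)\le\Lambda$ a.s.

Put $\mu_k=\langle\Phi_k,\Theta\rangle$. The density $q_k$ is $\mathcal F_k$-measurable and is a negative power of a positive polynomial, so Lemma A1 applies conditionally. Also,
$$\mathrm{KL}(\mathcal N(\mu_k,1)\,\|\,q_k)=\mathbb E[-\log q_k(y_{k+1})\mid\mathcal F_k]-\tfrac12\log(2\pi e).$$
Sum (4) over $k$. The matrices $W_1,B_1$ are identities, and all eigenvalues of $W_{N+1}$ and $B_{N+1}$ are at most $\mathrm{tr}A_{N+1}$. Jensen's inequality, Lemma 2 and (2) give
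$$\begin{aligned}\mathbb E\sum_{k\le N}(\tilde y_{k+1}-\mu_k)^2&\le4zN+\Big(\frac1z+\frac{H-m}m\Big)\log\mathbb E\,\mathrm{tr}A_{N+1}\\&\le4zN+C\Big(\frac\ell z+D_\ell\Big)\log(p\Lambda).\end{aligned}\tag{11}$$

The vector $\theta_{N+1}$ minimizes $\sum_k(\tilde y_{k+1}-\varphi_k^\top x)^2+\|x\|^2$. Since an orthogonal projection does not increase norms,
$$(\theta_{N+1}-\theta)^\top(R_N+I)(\theta_{N+1}-\theta)\le\sum_{k\le N}(\tilde y_{k+1}-\mu_k)^2+\|\theta\|^2.\tag{12}$$
Finally, $\|X_{N+1}-\Theta\|\le2\|\theta_{N+1}-\theta\|$ because $\Theta\in\mathcal X$. This proves (5), and reliability follows from Markov's inequality. ∎

*Proof of Proposition 1.* (1) Given the regressors, the error $E$ of unregularized LS is centered Gaussian with covariance at most $\lambda^{-1}I$. Add an independent Gaussian to make the covariance equal to $\lambda^{-1}I$. Jensen's inequality then gives $\mathbb E\|E\|_{\rm op}^2\le Cd/\lambda$. The truncated estimate has squared error at most $8r\|E\|_{\rm op}^2$.

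(2) By [7, Theorem 2], with probability at least $0.9$ the error of LS with $P_1=I$, measured in the norm defined by $R_N+I$, is at most $1+(\log\det(I+R_N)+2\log10)^{1/2}$.

(3) Stop the regressors as above. Take for $q_k$ the Bayesian predictive density under the prior $UV^\top$ with standard Gaussian factors. Restricting the prior to $\mathcal B$ and applying Jensen's inequality,
$$\mathbb E\sum_k\mathrm{KL}(\mathcal N(\mu_k,1)\,\|\,q_k)\le\tfrac12-\log\mathbb P\{(U,V)\in\mathcal B\}\le Cs\log(p\Lambda).$$
Now use Lemma A1 and (12). ∎

### D. Proof of Lemma 3

(1) Fix $i$ and omit it. All variables are centered and jointly Gaussian. Let $\Sigma_t=\mathrm{Cov}(a_t)$. Then $\Sigma_{T+1}\theta=v\theta$ and
$$\Sigma_t=\rho^2\Sigma_{t+1}+\alpha^2(I+hh^\top/\rho).$$
Since $\langle h,\theta\rangle=1$,
$$\Sigma_t\theta/v=\rho^2(\Sigma_{t+1}\theta/v)+\alpha\rho\,\theta+\alpha h.$$
The three coefficients sum to one. By induction, $\Sigma_t\theta/v$ lies on the segment between $\theta$ and $h$. In particular, $\theta^\top\Sigma_t\theta=v$.

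Put $e_t=y_t-\langle a_t,\theta\rangle$. We have $\mathrm{Cov}(a_t,y_t)=vh$, so
$$\mathrm{Var}(e_t)=1/\rho-2v+v=1.$$
Also, $c_t=\mathrm{Cov}(a_t,e_t)=vh-\Sigma_t\theta$ is a multiple of $h-\theta$ with coefficient in $[0,v]$. Thus $c_t\perp\theta$ and $\|c_t\|^2\le v^2p$.

For $\alpha\le1/2$ we have $\rho\ge4^{-\alpha}$ and $v\le1$. By (6),
$$\Sigma_t\succeq\rho^{2T}\Sigma_{T+1}\succeq10^4N_*pv\,(I-\theta\theta^\top).$$
It follows that
$$\beta_t:=c_t^\top\Sigma_t^{-1}c_t=\sup_{x\ne0}\frac{\langle c_t,x\rangle^2}{x^\top\Sigma_tx}\le\frac{10^{-4}}{N_*}.$$
Given $a_t$, the variable $e_t$ is Gaussian with variance $1-\beta_t$, and its conditional mean has second moment $\beta_t$. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y_t\mid a_t)\,\|\,\mathcal N(\langle a_t,\theta\rangle,1)\big)=-\tfrac12\log(1-\beta_t)\le\frac{10^{-4}}{N_*}.\tag{13}$$

By (7), the data preceding $y_{i,t}$ are a function of $a_{i,t}$, the pairs $(g_{i,t'},y_{i,t'})$ with $t'<t$, and the blocks with smaller $i$. The last two collections are jointly independent of $(a_{i,t},y_{i,t})$. So the conditional law of $y_{i,t}$ given all preceding data, including $a_{i,t}$, is the one in (13).

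Now define a closed-loop system. Draw $\varphi_k$ from the conditional law it has in (8) given the past. This is a linear function of the past plus independent Gaussian dither. Then draw $y_{k+1}$ from (1) with fresh standard normal noise. Assumption 1 holds for the filtration generated by the dithers and the noise.

The two laws have the same regressor kernels. By the chain rule and (13), the relative entropy of (8) with respect to this system is at most $10^{-4}$. Pinsker's inequality completes the proof of (1).

(2) The vectors $x_{i,t}=g_{i,t}+y_{i,t}h$ are independent Gaussians with a common covariance at least $I$. There are $N'=M(T-1)\ge N_*/2\ge16p$ of them with $t<T$. By (F1), with probability at least $1-e^{-N'/32}\ge0.99$,
$$\sum_i\sum_{t<T}\langle x_{i,t},u\rangle^2\ge N'/4\qquad\text{for all unit }u.$$
Since $\alpha x_{i,t}=a_{i,t}-\rho a_{i,t+1}$, the left side is at most $4\alpha^{-2}u^\top R_{N_*}u$. Therefore $\lambda_{\min}(N_*)\ge\alpha^2N_*/32$.

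Both $\mathbb E\|a_{i,T+1}\|^2$ and $\mathbb E\|x_{i,t}\|^2$ are at most $p/\delta^2$. By convexity, so is every $\mathbb E\|a_{i,t}\|^2$. Markov's inequality gives $\mathrm{tr}R_{N_*}\le\Lambda_*$ with probability at least $0.99$. ∎

We record a consequence. Under the conditions of Lemma 3 with $\theta\in\mathcal X$, an $(N_*,\lambda_*,\Lambda_*)$-reliable estimator applied to (8) satisfies
$$\mathbb P\{\|X-\Theta\|\le1/2\}\ge1-0.1-0.01-0.02=0.87.\tag{14}$$

### E. Proof of Theorem 2

Put $\eta=1/(100\sqrt{N_*})$. List all vectors $h$ with at most one nonzero coordinate, that coordinate being in $\eta\mathbb Z\cap[-\sqrt p,\sqrt p]$. There are at most $201p^{3/2}N_*^{1/2}\le2N_*^2$ of them.

For each listed $h$, generate (8) from the first $M$ equations and run the estimator. Normalize each nonzero output to a unit vector $u$. Let $M_0=\lceil40\log N_*\rceil$, and reject $\mathcal H_0$ if some candidate satisfies
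$$\sum_{i=M+1}^{M+M_0}\langle b_i,u\rangle^2\le M_0/2.\tag{15}$$

Under $\mathcal H_0$, the candidates are independent of the last $M_0$ equations. By (F2), the rejection probability is at most $2N_*^2N_*^{-3.8}<0.01$.

Under $\mathcal H_1$, some coordinate of $\theta$ has modulus at least $p^{-1/2}$. Hence there is $h^*$ with one nonzero coordinate such that $\langle h^*,\theta\rangle=1$ and $\|h^*\|^2\le p$. Some listed $h$ satisfies $\|h-h^*\|\le\eta$.

Conditionally on the $b_i$ and $y_{i,t}$, replacing $h^*$ by $h$ only shifts the Gaussian vectors $x_{i,t}$. The relative entropy between the two data laws is therefore at most $N_*\eta^2/(2\rho)\le10^{-4}$. By (14) and Pinsker's inequality, the run with this $h$ has $\|X-\Theta\|\le1/2$ with probability at least $0.86$.

On that event $\langle u,\theta\rangle^2\ge3/4$, so each $\langle b_i,u\rangle$ in (15) has variance at most $1/4+\delta^2<0.26$. By (F2) with $x=1.9$, inequality (15) fails with probability less than $0.01$. The test thus rejects with probability at least $0.85$. ∎

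### F. Proof of Theorem 3

*Choice of parameters.* Put $L=\log\Lambda$. Suppose $p$ is large, $\Lambda\ge p^8$, $M\le p$ and $ML\ge200p$. Take $\alpha=1/2$ and $T=\lfloor L/4\rfloor\ge L/5$. Then
$$32p\le N_*\le ML,\qquad\lambda_*\ge ML/640,\qquad\Lambda_*\le10^6p^4L^24^{L/4}\le\Lambda.\tag{16}$$
So an $(N,\lambda,\Lambda)$-reliable estimator with $N\ge ML$ and $\lambda\le ML/640$ gives an $(N_*,\lambda_*,\Lambda_*)$-reliable one. Padding with zero regressors preserves the two-stage property.

*An overlap bound.* Let $\mathcal E\subseteq\mathbb R^p$ be a subspace of dimension $d_0\ge12$, and let $M=\lfloor d_0/4\rfloor$. Draw $\theta$ uniformly from the unit sphere of $\mathcal E$. Put $h=\theta+\sqrt{d_0-1}\,\omega$, with $\omega$ a uniform unit vector in $\mathcal E\cap\theta^\perp$. Lemma 3 applies conditionally on $(\theta,h)$. We claim that every unit vector $u$ computed from (8) satisfies
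$$\mathbb E\langle u,\theta\rangle^2\le4/d_0.\tag{17}$$

Write $b_i=\sqrt{1-\delta^2}\,b_i^0+\delta g_i$, with $b_i^0\sim\mathcal N(0,I-\theta\theta^\top)$ and independent standard Gaussian $g_i$. The data are a function of $(h,b^0)$ and of independent randomness.

Let $\mathcal K$ be the subspace of $\mathcal E$ orthogonal to all $b_i^0$. It has dimension $d_0-M$. Let $h_{\mathcal K}$ be the projection of $h$ onto $\mathcal K$. Then $\theta\in\mathcal K$ and $\langle\theta,h_{\mathcal K}\rangle=1$.

The law of $(\theta,h,b^0)$ is invariant under orthogonal maps of $\mathcal E$. Hence the conditional law of $\theta$ given $(h,b^0)$ is invariant under orthogonal maps of $\mathcal K\cap h_{\mathcal K}^\perp$. It follows that
$$\mathbb E[\theta\theta^\top\mid h,b^0]\preceq\max\Big\{\|h_{\mathcal K}\|^{-2},\frac1{d_0-M-1}\Big\}I.$$
Moreover, $\|h_{\mathcal K}\|^2=1+(d_0-1)\beta$, where $\beta\sim\mathrm{Beta}((d_0-M-1)/2,\,M/2)$ and $\mathbb E\beta^{-1}=(d_0-3)/(d_0-M-3)$. The expected maximum is thus at most $2/(d_0-M-3)\le4/d_0$, proving (17).

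*Part 2.* Let $\mathcal E\subseteq\mathcal X$ consist of the matrices supported on the first $r$ columns, so $d_0=rd$. The hypotheses give $ML\ge200p$ and $\lambda\le ML/640$. By (14), a reliable estimator would produce $\mathbb E\langle u,\theta\rangle^2\ge0.87\cdot3/4$, contradicting (17).

*Part 1.* Use the construction with $\mathcal E=\mathbb R^p$. Again (16) applies for large $p$. Let $u$ be the direction of the LS estimate, chosen uniformly if the estimate vanishes. Let $\kappa$ consist of its norm and the eigenvalues of $R_{N_*}$. Put $t=\langle u,\theta\rangle$.

The construction and LS are equivariant under all orthogonal maps of $\mathbb R^p$. Hence the law of $(t,\kappa)$ is the same for every unit $\theta$, and (17) gives $\mathbb Et^2\le4/p$. Furthermore,
$$u=t\theta+\sqrt{1-t^2}\,\omega',$$
where $\omega'$ is a uniform unit vector in $\theta^\perp$, independent of $(t,\kappa)$.

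Keep the same conditional law of the data given $\theta$, but now draw $\theta$ uniformly from the unit sphere of $\mathcal E_1$, the space of matrices supported on the first column. These matrices have rank one. The projection $u_1$ of $u$ onto $\mathcal E_1$ satisfies $\|u_1\|^2=t^2+(1-t^2)\beta'\ge\beta'$. Here $\beta'$ is the squared norm of the projection of $\omega'$. It is independent of $t$, and $\mathbb E(1/\beta')=(p-3)/(d-3)$. Thus
$$\mathbb E\big[t^2/\|u_1\|^2\big]\le4/(d-3).$$

Let $\theta'=2tu_1/\|u_1\|^2-\theta$ be the reflection of $\theta$ about the axis of $u_1$. By invariance under orthogonal maps of $\mathcal E_1$, the triples $(\theta,u,\kappa)$ and $(\theta',u,\kappa)$ have the same law. A two-stage estimator is therefore equally likely to be within $1/2$ of $\theta$ and of $\theta'$.

Both events can occur together only if $\|\theta-\theta'\|\le1$, that is, if $t^2/\|u_1\|^2\ge3/4$. By Markov's inequality, the success probability is at most
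$$\frac12+\frac{8}{3(d-3)}.$$
Since $d\ge\sqrt p$, this contradicts (14) for large $p$. ∎

### G. Proofs of Lemma 4, Theorem 4 and Corollary 1

*Proof of Lemma 4.* Put $\beta=1-\delta^2$. For fixed unit vectors $\theta,\theta'$, the likelihood ratios have inner product $(1-\beta^2\langle\theta,\theta'\rangle^2)^{-M/2}$ under $\mathcal H_0$. Their odd Hermite components vanish, and the component of degree $2k$ is proportional to $\beta^k$. Comparing powers of $\beta$ and applying Cauchy–Schwarz gives the bound of [16]:
$$(\mathbb E_{\mathcal H_1}f-\mathbb E_{\mathcal H_0}f)^2\le\mathrm{Var}_{\mathcal H_0}f\sum_{k=1}^\ell\frac{\prod_{i=0}^{k-1}(M+2i)}{2^kk!}\,\mathbb E\langle\Theta,\Theta'\rangle^{2k}.\tag{18}$$
Here $\Theta'$ is an independent copy of $\Theta$, so $\langle\Theta,\Theta'\rangle=r^{-1}\langle U^\top U',V^\top V'\rangle$.

Realize $U$ as the polar factor of a standard Gaussian $d\times r$ matrix $Z$ with singular values $\sigma_i$. Then $\mathbb E[Z\mid U]=\kappa_dU$, where $\kappa_d=r^{-1}\mathbb E\sum_i\sigma_i$. We have
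$$\mathbb E\sum_i\sigma_i^2=dr,\qquad\mathbb E\sum_i\sigma_i^4=dr(d+r+1)\le3d^2r.$$
Hölder's inequality gives $\kappa_d\ge\sqrt{d/3}$. The same argument applies to $V$, with $n$ in place of $d$.

Let $Z_1,Z_2$ be independent standard Gaussian $r\times r$ matrices. By conditional Jensen,
$$\mathbb E\langle\Theta,\Theta'\rangle^{2k}\le\Big(\frac9{r^2p}\Big)^k\mathbb E\langle Z_1,Z_2\rangle^{2k}=\Big(\frac9{r^2p}\Big)^k(2k-1)!!\prod_{i=0}^{k-1}(r^2+2i).$$
Since $(2k-1)!!\le2^kk!$, the $k$th term of the sum in (18) is at most $\zeta^k$. ∎

*Proof of Theorem 4.* Part 1 follows from Theorem 1, because $\log\Lambda\le\log(p\Lambda)\le2\log\Lambda$.

For part 2, note that $100\sqrt p\le D_\ell\le p$, and take $M=\lfloor D_\ell/2000\rfloor$. The condition $L\ge C\ell/r^2=Cp/D_\ell$ gives $ML\ge200p$. By (16) and Theorem 2, a reliable estimator solves MinRank with $M'=M+\lceil40\log N_*\rceil$ equations.

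As $N_*\le p^2$, we have $M'\le D_\ell/1000$ for large $p$. Also $\ell\ge r^2$ and $\ell/D_\ell\le10^{-4}$. For this problem, therefore,
$$\zeta\le27(M'+2\ell)/D_\ell\le0.0324.$$
Then $\zeta/(1-\zeta)<1/25$, and Lemma 4 applies. ∎

*Proof of Corollary 1.* For part 1, take $M=\lfloor c_0p/2\rfloor$ in (16). Theorem 2 gives a polynomial-time test with at most $c_0p$ equations and $\delta\ge\Lambda^{-1/2}$. This contradicts Assumption 3(b).

For part 2, take $M=\lfloor p^{1-\epsilon/3}\rfloor$, $T=\lceil32p/M\rceil$ and $\alpha=1/T$. For large $p$, (6) gives
$$32p\le N_*\le33p,\qquad\lambda_*\ge p/T^2\ge p^{1-\epsilon},\qquad\Lambda_*\le p^5,\qquad\delta\ge p^{-2}.$$
Theorem 2 gives a polynomial-time test with at most $p^{1-\epsilon/4}$ equations. This contradicts Assumption 3(a). ∎
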